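# Incremental Maximization of Subadditive Objectives under Several Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study incremental maximization when a finite ground set is split into $d$ parts, each with its own cardinality budget, and the budgets grow at unknown and unrelated rates. An incremental solution orders every part and has to be competitive for every vector of budgets. We prove that the competitive ratio for monotone subadditive objectives is $\Theta(\sqrt d)$. The upper bound is achieved by deterministic orderings, and the lower bound holds even for randomized ones. Deterministic policies that observe all budgets are asymptotically no better if each unit must be spent when it arrives. If unspent units can be carried over, the best deterministic ratio that holds for all $d$ is exactly 4. For accountable objectives, in contrast, the ratio is unbounded already for $d=2$. Our upper bounds concern the existence of competitive solutions; we make no claims about running time.

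**Keywords and phrases** incremental maximization, competitive analysis, subadditive functions, stable committees

## 1 Introduction

A long-running construction programme rarely has a single source of money. A rail network, for instance, may be paid for by several regions, each of which builds on its own territory whenever its finances allow. The benefit depends on what all regions have built together, and nobody knows in advance which of them will progress quickly. We ask whether the regions can agree on construction plans that remain good however their budgets develop.

We formalize this as the $d$-IncMax problem. An instance consists of a finite set $U$, a partition of $U$ into non-empty *parts* $U_1,\dots,U_d$, and an objective $f\colon 2^U\to\mathbb R_{\ge0}$. Throughout, objectives are monotone and satisfy $f(\emptyset)=0$. For a budget vector $k\in\mathbb N_0^d$, a set $S\subseteq U$ is *$k$-feasible* if $|S\cap U_j|\le k_j$ for all $j\in[d]:=\{1,\dots,d\}$. We write

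$$\mathrm{Opt}(k):=\max\{f(S)\mid S\text{ is $k$-feasible}\}.$$

An *incremental solution* $\pi$ consists of an ordering $\pi_j$ of every part $U_j$. The set $\pi(k)$ contains the first $\min\{k_j,|U_j|\}$ elements of each $\pi_j$, and $\pi$ is *$\rho$-competitive* if

$$\mathrm{Opt}(k)\le\rho\cdot f(\pi(k))\qquad\text{for all }k\in\mathbb N_0^d .$$

For a randomized solution, we replace $f(\pi(k))$ by its expectation. The competitive ratio of a class of objectives is the infimum of all $\rho$ such that every instance from the class has a deterministic $\rho$-competitive solution.

Separate orderings are as powerful as any plan that assigns feasible sets $S(k)$ with $S(k)\subseteq S(k')$ for $k\le k'$. Indeed, $S(k)\cap U_j$ can only grow when we raise all other budgets as far as possible, and the resulting subsets of $U_j$ form a chain indexed by $k_j$.

The case $d=1$ is the incremental maximization problem of Bernstein et al. [3], who obtained a constant ratio for *accountable* objectives. Disser and Weckbecker [10] extended this to *$\beta$-accountable* objectives, $\beta\in(0,1]$. These are the functions for which every set $S$ can be ordered so that its first $i$ elements have value at least $\beta\frac{i}{|S|}f(S)$ for all $i$; accountability is the case $\beta=1$. They also showed that *subadditive* objectives, which satisfy $f(A\cup B)\le f(A)+f(B)$, are $\frac12$-accountable and admit the ratio $2+\sqrt2$.

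Applying the last result to each part separately gives the ratio $(2+\sqrt2)d$ for subadditive objectives. Planning the parts in isolation can really lose a factor $d$. Suppose that every part has a red and a blue element, and that the value of a non-empty set is the larger of 1 and its number of blue elements. Red first is optimal for every part on its own, but it has ratio $d$ at $k=(1,\dots,1)$.

The parts therefore have to cooperate. The scaling algorithms of [3, 10] do not say how, because they follow a single increasing sequence of optimum solutions. With several budgets, one prefix of $\pi_j$ has to serve all budget vectors of the other parts, and their optimum solutions may ask for entirely different elements of $U_j$. In this paper, we determine how much cooperation can achieve.

### Our results

Our main result settles the competitive ratio for subadditive objectives up to an absolute constant.

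▶ **Theorem 1.** *$d$-IncMax with a subadditive objective has competitive ratio*

$$\rho\in\big[\lfloor\sqrt d\rfloor,\ 958\sqrt d\,\big].$$

*Randomized solutions cannot guarantee a ratio below $\sqrt d/4$.*

The bound depends neither on $|U|$ nor on the sizes of the budgets or the range of $f$. We have not optimized the constant, and $(2+\sqrt2)d$ is the smaller bound unless $d$ is large.

As an illustration, consider $d$ goods in unknown, bounded supply and buyers with monotone subadditive valuations. Theorem 1 provides a fixed queue of recipients for the copies of each good such that, for every supply vector, the welfare is within a factor $O(\sqrt d)$ of the optimum.

The proof of the upper bound treats the parts as voters. The candidates are joint projects, and a part prefers a project that needs less of its own budget. An approximately stable committee [15] is then a small collection of projects such that few parts can afford a given outside project without being able to afford an elected one. This argument needs room for two sets per part at every scale. The first element of each ordering leaves no such room, and we choose it by a separate potential function argument.

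Next, we ask whether it helps to react to the budgets. Starting from $k=0$, an adversary raises one coordinate of $k$ by one unit per step. A *policy* knows the instance and the past, and it adds elements irrevocably. After every step, its set must be $k$-feasible and have value at least $\mathrm{Opt}(k)/\rho$. A policy *without carry-over* may add at most one element per step, from the part that has just been funded. A policy *with carry-over* may spend a unit at any later time.

▶ **Theorem 2.** *For subadditive objectives and deterministic policies, the following hold.*

1. *Without carry-over, the best competitive ratio lies in $\big[\lfloor\sqrt d\rfloor,\,958\sqrt d\,\big]$.*
2. *With carry-over, the best competitive ratio is at most 4 and tends to 4 as $d\to\infty$.*

In the worst case, full information about the other budgets is thus worth only a constant factor, while the additional freedom to postpone spending removes the dependence on $d$.

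Finally, we consider wider classes of objectives. Theorem 1 extends to functions that are only approximately subadditive, again with the optimal exponent.

▶ **Theorem 3.** *Let $q>0$. For objectives with $f(A\cup B)\le 2^q\max\{f(A),f(B)\}$ for all $A,B\subseteq U$, the competitive ratio of $d$-IncMax lies between $\lfloor\sqrt d\rfloor^q$ and $(1916\sqrt d)^q$.*

It does not extend to the classes that are unified with subadditivity in [10], namely the accountable and the $\gamma$-$\alpha$-augmentable functions (see Section 3.3).

▶ **Theorem 4.** *2-IncMax has unbounded competitive ratio for objectives that are both accountable and 1-1-augmentable. This holds even for randomized policies with carry-over that know the sequence of budgets in advance.*

### Related work

For one budget and accountable objectives, Bernstein et al. [3] proved an upper bound of about 2.618, and Disser et al. [8] proved a lower bound of 2.246. The latter also applies to subadditive objectives [10]. For submodular objectives, Bienkowski et al. [4] recently obtained the ratio 1.373 and a lower bound of 1.25. A growing knapsack constraint is treated in [7], and Hartline and Sharp [14] consider constraints that are relaxed along a known sequence. We are not aware of earlier bounds for several independently growing budgets.

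The closest result in spirit is due to Fujii [13]. There, each of $n$ players chooses an action from a set that depends on a private type. For submodular welfare and correlated types, not knowing the other types costs a factor $\Theta(\sqrt n)$. That guarantee is in expectation over a prior, and the choices of a player need not be nested. Ours holds for every budget vector and for all subadditive objectives. For submodular objectives, the locally greedy algorithm [12] is a 2-competitive policy without carry-over, in contrast to Theorem 2.

Square-root bounds also occur in the sketching of subadditive functions [1, 2, 6]. From that literature we take the ideas of cutting a set into pieces of uniform value and of basing lower bounds on sets with small intersections. A sketch, however, only has to estimate values. It faces no conflict between different uses of the same unit of budget.

The one external tool in our upper bound is the committee selection theorem of Jiang, Munagala, and Wang [15]. Our potential function is a modified Nash welfare, whose maximizers are known to have related stability properties [11]. The second part of Theorem 2 adapts the doubling argument and the lower-bound recurrence of online bidding [5].

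## 2 Competitive Bounds

In this section, $f$ is subadditive. Let $W:=\{2^i\mid i\in\mathbb Z\}$, and let $\mathbf 1_T$ be the indicator vector of $T\subseteq[d]$. For $X\subseteq U$ and $A\subseteq[d]$, we write

$$\operatorname{supp}(X):=\{j\mid X\cap U_j\neq\emptyset\},\qquad X[A]:=X\cap\bigcup_{j\in A}U_j .$$

Every $(k+k')$-feasible set is the union of a $k$-feasible and a $k'$-feasible set. This gives the following.

▶ **Observation 5.** *The function $\mathrm{Opt}$ is non-decreasing, and $\mathrm{Opt}(k+k')\le\mathrm{Opt}(k)+\mathrm{Opt}(k')$ for all $k,k'\in\mathbb N_0^d$.*

Accountability provides one good order in which to build a set. We have no control over the order in which the parts deliver their shares, so we need sets for which every order of the parts is good.

▶ **Definition 6.** *For $w>0$, a set $X\subseteq U$ is* $w$-uniform *if $f(X[A])\ge w|A|$ for all $A\subseteq\operatorname{supp}(X)$.*

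▶ **Lemma 7.** *For every $X\subseteq U$, there are pairwise disjoint sets $D_w\subseteq\operatorname{supp}(X)$, $w\in W$, such that $X[D_w]$ is $w$-uniform and*

$$f(X)\le2\sum_{w\in W}w|D_w| .$$

**Proof.** Let $R_1:=\operatorname{supp}(X)$. As long as $R_i\ne\emptyset$, choose a non-empty $A_i\subseteq R_i$ that minimizes $r_i:=f(X[A_i])/|A_i|$, and set $R_{i+1}:=R_i\setminus A_i$. Let $D_w$ be the union of all $A_i$ with $w\le r_i<2w$.

Suppose that $D_w\neq\emptyset$, and let $i$ be the first index that contributes to it. Then $D_w\subseteq R_i$, so every $A\subseteq D_w$ satisfies $f(X[A])\ge r_i|A|\ge w|A|$. Finally, subadditivity gives $f(X)\le\sum_i r_i|A_i|\le2\sum_w w|D_w|$. ◀

We begin the construction with the first element of every ordering. A *transversal* is a set with exactly one element from each part.

▶ **Proposition 8.** *There is a transversal $E$ with $\mathrm{Opt}(\mathbf 1_T)\le4\mathrm e\sqrt d\cdot f(E[T])$ for all $T\subseteq[d]$.*

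**Proof.** If all elements of a part have value 0, then by subadditivity this part never affects $f$, and we may ignore it. So assume that every part has an element of positive value.

A *grouping* consists of a transversal $E$, a partition of $[d]$ into non-empty groups, and a weight $w_G\in W$ for every group $G$ such that $E[G]$ is $w_G$-uniform. Let $d_w$ be the total size of the groups of weight $w$. We define

$$\psi_j:=\frac{w_G^2\,|G|}{d_{w_G}}\quad\text{for }j\in G,\qquad\qquad\Phi:=\sum_{j\in[d]}\ln\psi_j,$$

and write $\psi(A):=\sum_{j\in A}\psi_j$.

Groupings exist, since all groups can be singletons. Moreover, $\psi_j\le w_G^2\le f(U)^2$ for $j\in G$. A lower bound on $\Phi$ therefore confines all weights to a finite subset of $W$. Hence some grouping maximizes $\Phi$, and we fix it.

**Step 1: Uniform sets are bounded in terms of $\psi$.** Let $w\in W$, and let $X$ be a non-empty $w$-uniform set with at most one element per part. Put $D:=\operatorname{supp}(X)$ and $n:=|D|$. We claim that

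$$w^2n^2\le\mathrm e^2\,(d_w+n)\,\psi(D).\tag{1}$$

To see this, form a new grouping, whose quantities we mark with primes. Replace $E[D]$ by $X$, remove the members of $D$ from their groups, discard empty groups, and add $D$ as a group of weight $w$. The remaining groups keep their weights and stay uniform. We have $d'_w\le d_w+n$, and $d'_v\le d_v$ for $v\ne w$. In particular, $\psi'_j\ge w^2n/(d_w+n)$ for $j\in D$.

For an old group $G$ and $j\in G\setminus D$,

$$\ln\frac{\psi_j}{\psi'_j}=\ln\Big(1+\frac{|G\cap D|}{|G\setminus D|}\Big)+\ln\frac{d'_{w_G}}{d_{w_G}} .$$

We sum this over all $j\notin D$ and use $\ln(1+x)\le x$. The first terms contribute at most $|G\cap D|$ for each group $G$, and hence at most $n$ in total. The second term can be positive only if $w_G=w$. This concerns at most $d_w$ indices, each contributing at most $\ln(1+n/d_w)$, so the second terms also contribute at most $n$. Since $\Phi\ge\Phi'$, it follows that

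$$\sum_{j\in D}\ln\psi_j\ \ge\ n\ln\frac{w^2n}{d_w+n}-2n .$$

The inequality of arithmetic and geometric means now gives $\psi(D)/n\ge\mathrm e^{-2}w^2n/(d_w+n)$, which is (1).

**Step 2: $\psi$ is bounded in terms of the solution.** Let $T\subseteq[d]$ and $a:=f(E[T])$. Every group satisfies $w_G|G\cap T|\le f(E[G\cap T])\le a$. In particular, only groups of weight at most $a$ meet $T$. Thus

$$\psi(T)=\sum_G|G\cap T|\,\frac{w_G^2|G|}{d_{w_G}}\le a\sum_{G:\,w_G\le a}w_G\frac{|G|}{d_{w_G}}\le a\sum_{w\in W,\,w\le a}w\le2a^2.\tag{2}$$

**Step 3: Combining the bounds.** Apply Lemma 7 to an optimum solution for $\mathbf 1_T$, and let $n_w:=|D_w|$. The sets $D_w$ are disjoint subsets of $T$, so $\sum_w(d_w+n_w)\le2d$ and $\sum_w\psi(D_w)\le\psi(T)$. With the Cauchy–Schwarz inequality, we obtain

$$\mathrm{Opt}(\mathbf 1_T)\le2\sum_w wn_w\overset{(1)}{\le}2\mathrm e\sum_w\sqrt{(d_w+n_w)\,\psi(D_w)}\le2\mathrm e\sqrt{2d\,\psi(T)}\overset{(2)}{\le}4\mathrm e\sqrt d\cdot a .\qquad◀$$

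For larger budgets, a project may need very different amounts from different parts, and the number of relevant scales is not bounded in terms of $d$. We handle all scales at once with the following theorem. A *committee* is any set of candidates, and its cost is the sum of the costs of its members.

▶ **Theorem 9** (Jiang, Munagala, and Wang [15, Theorem 1]). *Consider $d$ voters and finitely many candidates with positive costs. Suppose that every voter has a complete and transitive weak preference over committees, and weakly prefers every committee to its subsets. Then, for every $K>0$, there is a committee $\mathcal C$ of cost at most $K$ such that, for every committee $\mathcal C'$, at most $32d\cdot\operatorname{cost}(\mathcal C')/K$ voters strictly prefer $\mathcal C'$ to $\mathcal C$.*

▶ **Proposition 10.** *There are sets $Y_{j,\ell}\subseteq U_j$ with $|Y_{j,\ell}|\le2^{\ell+1}$, for $j\in[d]$ and $\ell\in\mathbb N_0$, that have the following property. Let $T\subseteq[d]$, let $k_j=2^{\ell_j}$ with $\ell_j\in\mathbb N_0$ for $j\in T$, and let $k_j=0$ for $j\notin T$. Then*

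$$\mathrm{Opt}(k)\le117\sqrt d\cdot f\Big(\bigcup_{j\in T}Y_{j,\ell_j}\Big).$$

**Proof.** We set up an election with voter set $[d]$. The candidates are the non-empty sets $X\subseteq U$ that are $w$-uniform for some $w>0$. The cost of $X$ is $1/w$ for the largest such real number $w$. For a committee $\mathcal C$, let

$$s_j(\mathcal C):=\min\big\{|X\cap U_j|\ \big|\ X\in\mathcal C,\ j\in\operatorname{supp}(X)\big\},$$

where $\min\emptyset=\infty$. This is the smallest budget with which part $j$ can deliver its share of a member of $\mathcal C$ that involves it. Voter $j$ ranks committees by $s_j$, with smaller values being better. These preferences meet the assumptions of Theorem 9.

For every $K\in W$, let $\mathcal C_K$ be a committee given by that theorem. Since there are finitely many candidates and their costs are positive, $\mathcal C_K=\emptyset$ for all sufficiently small $K$.

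Fix $j$ and $\ell$. If some $K\in W$ satisfies $s_j(\mathcal C_K)\le2^\ell$, take the smallest such $K$. Let $X_{j,\ell}\in\mathcal C_K$ attain the minimum in $s_j(\mathcal C_K)$, and put $P_{j,\ell}:=X_{j,\ell}\cap U_j$. If there is no such $K$, put $P_{j,\ell}:=\emptyset$. Further, let $Q_{j,\ell}$ be a most valuable subset of $U_j$ with at most $2^\ell$ elements. We set

$$Y_{j,\ell}:=P_{j,\ell}\cup Q_{j,\ell}.$$

Now let $T$ and $k$ be as in the statement, and put $Y:=\bigcup_{j\in T}Y_{j,\ell_j}$ and $a:=f(Y)$.

**Step 1: Few parts can afford an elected candidate.** Let $T_K:=\{j\in T\mid s_j(\mathcal C_K)\le k_j\}$. For $j\in T_K$, the candidate $X_{j,\ell_j}$ is defined and belongs to $\bigcup_{K'\in W,\,K'\le K}\mathcal C_{K'}$. This union has cost at most $2K$.

For a candidate $X$ in the union, let $A_X:=\{j\in T_K\mid X_{j,\ell_j}=X\}$. Then $A_X\subseteq\operatorname{supp}(X)$ and $X[A_X]\subseteq Y$. By uniformity, $|A_X|\le\operatorname{cost}(X)\cdot f(X[A_X])\le\operatorname{cost}(X)\cdot a$. Summing over $X$ gives

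$$|T_K|\le2aK\qquad\text{for all }K\in W.\tag{3}$$

**Step 2: Feasible uniform sets have small support.** Let $X$ be non-empty, $k$-feasible, and $w$-uniform. Then $\operatorname{supp}(X)\subseteq T$, and any $j\in\operatorname{supp}(X)$ shows that

$$w\le f(X\cap U_j)\le f(Q_{j,\ell_j})\le a.\tag{4}$$

The set $X$ is a candidate of cost at most $1/w$. Every $j\in\operatorname{supp}(X)\setminus T_K$ satisfies $s_j(\{X\})\le k_j<s_j(\mathcal C_K)$ and thus strictly prefers $\{X\}$ to $\mathcal C_K$. By Theorem 9 and (3),

$$|\operatorname{supp}(X)|\le2aK+\frac{32d}{wK}\qquad\text{for all }K\in W.$$

Since $a>0$ by (4), we can choose $t\in[1/\sqrt2,\sqrt2]$ such that $K:=4t\sqrt{d/(aw)}$ lies in $W$. This yields

$$|\operatorname{supp}(X)|\le8\Big(t+\frac1t\Big)\sqrt{\frac{ad}{w}}\le17\sqrt{\frac{ad}{w}} .\tag{5}$$

**Step 3: Summing over the weights.** Apply Lemma 7 to an optimum solution for $k$. By (4), $D_w$ is empty for $w>a$. By (5),

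$$\mathrm{Opt}(k)\le2\sum_{w\in W,\,w\le a}w|D_w|\le34\sqrt{ad}\sum_{w\in W,\,w\le a}\sqrt w\le34(2+\sqrt2)\sqrt d\cdot a\le117\sqrt d\cdot a .\qquad◀$$

The algorithm Voting combines the two constructions. Its ordering $\pi_j$ starts with the element of $E\cap U_j$ from Proposition 8. It continues with the sets $Y_{j,0},Y_{j,1},\dots$ from Proposition 10, skipping elements that have already appeared, and ends with any remaining elements of $U_j$.

▶ **Theorem 11.** *The algorithm Voting is $958\sqrt d$-competitive for $d$-IncMax with a subadditive objective.*

**Proof.** Let $k\in\mathbb N_0^d$, and define $T':=\{j\mid 1\le k_j\le2\}$ and $T:=\{j\mid k_j\ge3\}$. Clearly, $E[T']\subseteq\pi(k)$.

The set $Y_{j,\ell}$ lies within the first $1+\sum_{i=0}^{\ell}2^{i+1}=2^{\ell+2}-1$ positions of $\pi_j$. For $j\in T$, let $\ell_j\geq 0$ be maximal with $2^{\ell_j+2}-1\le k_j$. Then $Y_{j,\ell_j}\subseteq\pi(k)$ and $k_j\le8\cdot2^{\ell_j}$.

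Let $\hat k_j:=2^{\ell_j}$ for $j\in T$, and $\hat k_j:=0$ otherwise. We have $k\le2\cdot\mathbf 1_{T'}+8\hat k$. Observation 5 and Propositions 8 and 10 give

$$\mathrm{Opt}(k)\le2\,\mathrm{Opt}(\mathbf 1_{T'})+8\,\mathrm{Opt}(\hat k)\le(8\mathrm e+936)\sqrt d\cdot f(\pi(k))\le958\sqrt d\cdot f(\pi(k)).\qquad◀$$

The following lower bounds complete the proof of Theorem 1. They use very simple objectives. Suppose that $U$ is divided into *classes*, independently of its division into parts, and that $f(S)$ is the largest number of elements of $S$ in one class. Such a function is subadditive. It is *separable* in the sense of [8], with all densities equal to 1.

▶ **Theorem 12.** *For every $d$, the following hold.*

1. *There is an instance whose objective is a matroid rank function and on which every deterministic solution has ratio at least $\lfloor\sqrt d\rfloor$.*
2. *There is an instance with a separable objective on which every randomized solution has ratio at least $\sqrt d/4$.*

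**Proof.** For the first statement, let $m:=\lfloor\sqrt d\rfloor$. Every part has one element of each of $m$ colours, and $f(S)$ is the number of colours in $S$. Since $d\ge m^2$, any solution $\pi$ has a set $T$ of $m$ parts whose orderings start with the same colour. Then $f(\pi(\mathbf 1_T))=1$, while $\mathrm{Opt}(\mathbf 1_T)=m$.

The second statement is trivial for $d\le16$. Otherwise, Bertrand's postulate gives a prime $p$ with $\sqrt d/2\le p\le\sqrt d$. We identify $p^2$ of the parts with the points of the plane $\mathbb F_p^2$. Every other part consists of one element that forms its own class, and it will receive no budget. Fix any $b\in\mathbb N$. For each of the $p^2$ non-vertical lines $L$, create a class with $b$ elements in each of the $p$ parts on $L$. Then $\mathrm{Opt}(b\mathbf 1_L)=bp$.

Consider a deterministic solution $\pi$. Let $x_L$ be the number of elements of the class of $L$ that are among the first $b$ elements of their orderings. Then $\sum_Lx_L=bp^2$. Two lines share at most one point, so $\pi(b\mathbf 1_L)$ has at most $b$ elements in any other class. Hence $f(\pi(b\mathbf 1_L))\le b+x_L$, and the average of this bound over all $L$ is $2b$.

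For every randomized solution, there is thus a line $L$ for which the expected value at $b\mathbf 1_L$ is at most $2b$. The ratio is at least $p/2\ge\sqrt d/4$. ◀

Since $b$ is arbitrary, the lower bound persists when all non-zero budgets are large.

## 3 Incremental Maximization in Related Settings

We now vary first the power of the planner and then the class of objectives.

### 3.1 Adaptivity and Carry-Over

Every incremental solution is a policy without carry-over, so Theorem 11 gives the first upper bound of Theorem 2. The second one follows from Observation 5 by doubling.

▶ **Proposition 13.** *For subadditive objectives, there is a deterministic 4-competitive policy with carry-over.*

**Proof.** The policy stores a vector $k^\circ$, initially 0. Whenever the current budget $k$ satisfies $\mathrm{Opt}(k)>2\,\mathrm{Opt}(k^\circ)$, it adds an optimum solution for $k-k^\circ$ and then sets $k^\circ:=k$. Its set $S$ is always $k^\circ$-feasible, and hence $k$-feasible.

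By Observation 5, the added set has value at least $\mathrm{Opt}(k)-\mathrm{Opt}(k^\circ)>\mathrm{Opt}(k)/2$, where $k^\circ$ is the vector before the update. After every step, we therefore have $\mathrm{Opt}(k)\le2\,\mathrm{Opt}(k^\circ)\le4f(S)$. ◀

One family of instances yields both lower bounds and completes the proof of Theorem 2.

▶ **Proposition 14.** *For every $d$, there is a separable instance on which every deterministic policy without carry-over has ratio at least $\lfloor\sqrt d\rfloor$. For every $\rho<4$ and sufficiently large $d$, no deterministic policy with carry-over is $\rho$-competitive on this instance.*

**Proof.** Let $m:=\lfloor\sqrt d\rfloor$. For every $A\subseteq[d]$ with $|A|=m$, create a class with one element in each part $j\in A$. A class is *opened* when the policy first adds one of its elements.

The adversary plays $m$ steps. In each step, it funds a part that has not been funded before and that meets no opened class. Such a part exists. Indeed, a funded part excludes only itself if its unit is unspent, and otherwise it excludes the $m$ parts of one class, itself included. After $t<m$ steps, at most $tm<d$ parts are excluded.

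After step $t$, the optimum value is $t$. Moreover, the adversary ensures the following.

$(\ast)$ If a class is opened in step $\tau$, then all elements that the policy ever takes from it lie in parts that were funded in steps $1,\dots,\tau$.

Without carry-over, $(\ast)$ means that the policy takes at most one element from each class. Its ratio after step $m$ is at least $m$.

Now consider a $\rho$-competitive policy with carry-over, where $1\le\rho<4$. Sort the opened classes by their opening steps $\tau_1\le\tau_2\le\dots$, and let $x_h$ be the final number of elements taken from the $h$-th class. Every funded part has budget 1, so $(\ast)$ gives

$$x_1+\dots+x_h\le\tau_h .$$

Competitiveness after the first step forces $\tau_1=x_1=1$. Competitiveness after step $\tau_h-1$ for $h\ge2$, and after step $m$, gives

$$\tau_h-1\le\rho\max_{h'<h}x_{h'}\qquad\text{and}\qquad m\le\rho\max_hx_h .$$

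Let $1=y_1<\dots<y_r$ be the terms of the sequence $(x_h)$ that exceed all earlier terms. Put $u_i:=y_2+\dots+y_i$, so that $u_1=0$. The inequalities above imply

$$u_{i+1}\le\rho\,y_i\quad\text{for }1\le i<r,\qquad\text{and}\qquad m\le\rho\,y_r .$$

In particular, $y_{i+1}\le\rho y_i$, and hence $m\le\rho^r$.

It remains to bound $r$. For $2\le i<r$, let $z_i:=u_{i+1}/u_i>1$. Using $y_i=u_i-u_{i-1}$, we get $z_2\le\rho$ and, for $3\le i<r$,

$$z_i\le\rho\Big(1-\frac1{z_{i-1}}\Big)\le\frac\rho4\,z_{i-1}.$$

If $r\ge3$, then $1<z_{r-1}\le\rho(\rho/4)^{r-3}$. Thus $r$, and with it $m$, is bounded by a function of $\rho$. This is a contradiction for sufficiently large $d$. ◀

### 3.2 Approximate Subadditivity

We reduce Theorem 3 to Theorem 1 by the argument that underlies the Aoki–Rolewicz theorem on quasi-norms (see [16]).

**Proof of Theorem 3.** The function $g:=f^{1/q}$ satisfies $g(A\cup B)\le2\max\{g(A),g(B)\}$. Let $h(S)$ be the minimum of $\sum_ig(A_i)$ over all covers of $S$ by sets $A_1,\dots,A_r\subseteq U$. Then $h$ is monotone and subadditive, $h(\emptyset)=0$, and $h\le g$.

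We claim that $g\le2h$. Take a cover $A_1,\dots,A_r$ of a non-empty set $S$ and numbers $x_i>g(A_i)$. Put $s:=\sum_ix_i$ and $m_i:=\lceil\log_2(s/x_i)\rceil$. Since $\sum_i2^{-m_i}\le1$, Kraft's inequality provides a binary tree with $r$ leaves in which leaf $i$ has depth $m_i$. Forming the union of the sets $A_i$ along this tree gives

$$g(S)\le\max_i2^{m_i}x_i\le2s .$$

Letting $x_i\to g(A_i)$ proves the claim.

Apply Theorem 11 to $h$. Since $h\le g\le2h$, the resulting solution is $1916\sqrt d$-competitive for $g$, and hence $(1916\sqrt d)^q$-competitive for $f$. For the lower bound, take the $q$-th power of the objective in the first part of Theorem 12. It satisfies the hypothesis and forces the ratio $\lfloor\sqrt d\rfloor^q$. ◀

### 3.3 Accountability and Augmentability

For $\gamma\in(0,1]$ and $\alpha\ge1$, a function $f$ is *$\gamma$-$\alpha$-augmentable* [9] if, for all $A,B\subseteq U$ with $B\ne\emptyset$, some $b\in B$ satisfies

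$$f(A\cup\{b\})-f(A)\ge\frac{\gamma f(A\cup B)-\alpha f(A)}{|B|}.$$

The case $\gamma=\alpha=1$ is the most restrictive one, and it implies accountability [10, Proposition 12]. Even this case allows a single element to unlock the value of many others. With one budget, that is harmless, because the element can be bought first. With two budgets, it may lie in a part whose budget is already spent.

**Proof of Theorem 4.** Let $M\ge2$ be an integer. Let $U_1:=\{a_1,\dots,a_M\}$, and let $U_2$ be the disjoint union of sets $Z_1,\dots,Z_M$ with $|Z_i|=M^{2i-1}-1$. With $V_i:=Z_i\cup\{a_i\}$, we define the monotone objective $f:=\sum_{i=1}^M f_i$, where

$$f_i(S):=\begin{cases}M^{1-i}\,|S\cap V_i|,&\text{if }a_i\in S,\\ 0,&\text{otherwise.}\end{cases}$$

We first show that $f$ is 1-1-augmentable. Given $A$ and $B\neq\emptyset$, let $\mu:=\max_{b\in B}\big(f(A\cup\{b\})-f(A)\big)$. Put $n_i:=|(B\setminus A)\cap V_i|$ and $\Delta_i:=f_i(A\cup B)-f_i(A)$. There are three cases.

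- If $a_i\notin A\cup B$, then $\Delta_i=0$.
- If $a_i\in A$, then each of the $n_i$ new elements has marginal value $M^{1-i}$, so $\Delta_i=n_iM^{1-i}\le n_i\mu$.
- If $a_i\in B\setminus A$, then $n_i\ge1$ and $a_i$ has marginal value $M^{1-i}(|A\cap V_i|+1)$. So $\Delta_i=M^{1-i}(|A\cap V_i|+n_i)\le n_i\mu$.

Summing over $i$ gives $f(A\cup B)-f(A)\le|B|\mu$. Thus $f$ is 1-1-augmentable, and therefore accountable.

Now fund the first part once, and afterwards only the second part. At the budget $(1,|Z_i|)$, the set $V_i$ is feasible and has value $M^i$. A feasible set that contains $a_h$ has value at most

$$M^{1-h}\min\{M^{2h-1},M^{2i-1}\},$$

which equals $M^i$ for $h=i$ and is at most $M^{i-1}$ for $h\ne i$. A set that avoids $U_1$ has value 0.

A policy selects at most one element of $U_1$ during the entire sequence. Hence some $a_i$ is selected with probability at most $1/M$. The expected value at the budget $(1,|Z_i|)$ is then at most $2M^{i-1}$, so the competitive ratio is at least $M/2$. Since $M$ was arbitrary, the ratio is unbounded. ◀
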